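# Fixed-time Distributed Optimization without Memory: Static Protocols and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-time convergent schemes for distributed optimization typically rely on an estimator, a clock or a special initialization. This paper asks whether static feedback suffices, so that each agent stores nothing but its decision variable. We show that it does on every connected graph. An explicit first-order protocol with one tuning parameter reaches the exact minimizer within any prescribed time, from every initial condition. The local objectives are smooth and may be non-convex, and only their sum must satisfy the Polyak-Łojasiewicz (PL) inequality. Agents use only relative states and their own gradients, and the disagreement across one link replaces the estimator. The protocol is discontinuous, and its gain depends on a bound on the local gradients at the optimum. Neither feature can be removed in general. In particular, on a path of at least eleven agents, no static protocol asymptotically stabilizes the minimizer of every scalar quadratic problem, even if it is discontinuous in the relative states. On a ring, such a protocol exists.

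**Keywords:** Distributed optimization; Fixed-time stability; Static feedback; Sliding modes

## 1 Introduction

In distributed optimization, $N$ agents communicate over a graph in order to solve

$$\min_{x\in\mathbb R^d}\ F(x)=\sum_{i=1}^N f_i(x),\tag{1}$$

where $f_i$ is known only to agent $i$. When the answer is needed by a deadline, the natural requirement is fixed-time stability (FxTS) [2]: exact convergence within a time that does not depend on the initial condition.

Garg and Baranwal [1] pose this problem for single integrators whose inputs depend on the states and gradients of neighboring agents. Their solution covers PL team objectives, but it is dynamic. Every agent runs an estimator of the average gradient, which must be initialized consistently and is driven by $\frac{d}{dt}\nabla f_i(x_i)$. Other designs use Hessians of strongly convex local objectives, often through the zero-gradient-sum method [3], together with auxiliary states, successive stages or time-varying gains [4–6]; see [7] for a survey. We ask whether the problem of [1] can be solved as it is posed, with no estimator at all.

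Existing results suggest that it cannot. Broad classes of continuous memoryless laws are exact only when the $f_i$ share a minimizer [8, Theorem 1]. In discrete time, memoryless gradient-type updates cannot converge linearly [9, Theorem 6], and linear time-invariant algorithms need more than one state per agent [10].

Discontinuous coupling restores exactness. Sign coupling [11] acts as an exact penalty once its gain dominates the local gradients at the optimum [12, Theorem 2]. After reaching consensus, however, the agents follow the ordinary gradient flow of $F/N$, which does not arrive in finite time when $\nabla F$ is Lipschitz. Finite-time arrival is known for special non-smooth problems, such as the median [13]. For smooth problems the difficulty is to apply a non-Lipschitz function to the *sum* of the gradients, which no agent sees.

The contributions of this paper are as follows.

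- We construct a static protocol that achieves FxTS on every connected graph (Theorem 1). To our knowledge, it is the first time-invariant protocol without auxiliary states that solves general smooth problems in finite time from arbitrary initial conditions, even in the strongly convex case. It uses no Hessians, gradient exchange or assumptions on the closed-loop trajectories.
- We prove that on a path, a bound on the local gradients at the optimum cannot be dispensed with, even for asymptotic stability (Theorem 2). Unlike [8–10], this result covers protocols that are arbitrary locally bounded Borel functions of the relative states.
- We show that this obstruction depends on the graph: on a ring, one static protocol asymptotically solves all scalar PL problems (Theorem 3).

The pair of nonlinearities in our protocol is adapted from the super-twisting algorithm [14] in its uniform version [15]. The use of convex conjugates in the Lyapunov function is related to Hamiltonian descent [16]. Degree arguments against discontinuous stabilization appear in [17].

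**A note on mathematical notations:** The Euclidean norm is $\|\cdot\|$, and $\mathbf e_j$ is the $j$-th coordinate vector. The neighbors of agent $i$ form the set $\mathcal N_i$. As in [1], $\operatorname{sign}^\alpha(v)=v\|v\|^{\alpha-1}$ for $v\ne0$ and $\operatorname{sign}^\alpha(0)=0$. We abbreviate $\operatorname{sign}^0$ to $\operatorname{sign}$.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem statement

There are $N\ge2$ agents with dynamics $\dot x_i=u_i$, where $x_i\in\mathbb R^d$.

**Assumption 1.** The graph is undirected and connected.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz. The function $F$ has a unique minimizer $x^*$, with value $F^*$, and for some $\mu>0$,
$$\tfrac12\|\nabla F(x)\|^2\ge\mu\,(F(x)-F^*)\qquad\text{for all }x.$$

**Assumption 3.** For some $\zeta>0$ available to the designer, $\|\nabla f_i(x^*)\|\le\zeta$ for all $i$.

A **static protocol** is a feedback

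$$u_i=U_i\Big((x_j-x_i)_{j\in\mathcal N_i},\ (\nabla f_j(x_j))_{j\in\mathcal N_i\cup\{i\}}\Big),\tag{2}$$

where $U_i$ is Borel, locally bounded, and continuous in the gradient arguments, uniformly on bounded sets of all its arguments. The maps $U_i$ may depend on the graph and may differ between agents.

For a closed loop $\dot x=X(x)$, solutions are understood in the sense of Krasovskii:
$$\dot x\in\bigcap_{\delta>0}\overline{\operatorname{co}}\,\{X(x'):\|x'-x\|<\delta\}\quad\text{almost everywhere}.$$
They exist locally from every initial state and include all Filippov solutions [18].

Write $\mathbf x^*=(x^*,\dots,x^*)$. This point is *globally asymptotically stable* (GAS) if it is Lyapunov stable and every maximal solution is defined for all $t\ge0$ and converges to it. It is *FxTS with settling time at most $T$* if, in addition, every solution equals $\mathbf x^*$ for $t\ge T$.

**Problem 1.** Given the graph and $L,\mu,\zeta,T$, find a static protocol that makes $\mathbf x^*$ FxTS with settling time at most $T$ for all objectives satisfying Assumptions 2 and 3.

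**Remark 1.** Assumption 3 concerns a single point, and every problem satisfies it for some $\zeta$. In [1], a bound is assumed instead on $\frac{d}{dt}(\nabla f_i(x_i)-\nabla f_j(x_j))$ along trajectories. In general, no such bound holds for all initial conditions. For $f_1=x^2/2$ and $f_2=x^2$, a trajectory that moves from $(x_0,x_0)$ to the origin within time $T$ requires a bound of at least $|x_0|/T$.

### 2.2 Preliminaries

**Lemma 1** ([2]). *Let $V:[0,\infty)\to[0,\infty)$ be locally absolutely continuous, with $\dot V\le-aV^\alpha-bV^\beta$ almost everywhere, where $a,b>0$ and $0<\alpha<1<\beta$. Then $V(t)=0$ for $t\ge\frac1{a(1-\alpha)}+\frac1{b(\beta-1)}$.*

**Lemma 2** ([19]). *Under Assumption 2, for all $y$,*
$$\tfrac\mu2\|y-x^*\|^2\le F(y)-F^*,\qquad \|\nabla F(y)\|^2\le2NL\,(F(y)-F^*).$$

The first inequality is the quadratic growth of PL functions, and the second follows from the descent lemma. Consequently, away from $x^*$, the gradient of $\sqrt{F-F^*}$ has norm between $\sqrt{\mu/2}$ and $\sqrt{NL/2}$.

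**Lemma 3** ([20, 21]). *Let $K$ be an upper semicontinuous map on $\mathbb R^m$ with nonempty compact convex values, and let the origin be GAS for $\dot x\in K(x)$. Then there is a smooth positive definite $V$ with $\nabla V(x)^\top v<0$ for all $x\ne0$ and $v\in K(x)$. The Brouwer degree of $-\nabla V$ on any bounded open neighborhood of the origin is $(-1)^m$.*

## 3 Main results

We first construct the protocol and prove fixed-time convergence. We then examine which of its features are unavoidable.

### 3.1 Static fixed-time protocol

Choose a leaf of a spanning tree and label it $N$. Label one of its neighbors $1$, and set $n=N-1$. The agents $1,\dots,n$ induce a connected subgraph. Define
$$\phi=\operatorname{sign}^{1/2}+\operatorname{sign}^{3/2},\qquad \psi=\operatorname{sign}+\operatorname{sign}^2,\qquad \kappa=\operatorname{sign}+\operatorname{sign}^3.$$
With $p=x_N-x_1$ and a gain $k\ge1$, the protocol is

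$$\begin{aligned}
u_i&=-\nabla f_i(x_i)+k^8\sum_{j\in\mathcal N_i,\ j\le n}\kappa(x_j-x_i)-\delta_{i1}\,nk^3\psi(p),\qquad i\le n,\\
u_N&=\tfrac1n\nabla f_N(x_N)-k^3\psi(p)-k^2\phi(p),
\end{aligned}\tag{3}$$

where $\delta_{i1}$ is the Kronecker symbol. Note that agent $N$ *ascends* its own objective.

Along a solution, each $\operatorname{sign}(0)$ in (3) is replaced by a vector in the unit ball. Both ends of a link use the same vector, up to orientation. Set
$$y=\frac1n\sum_{i\le n}x_i,\qquad z=x_N-y,\qquad D=\Big(\sum_{i\le n}\|x_i-y\|^2\Big)^{1/2}.$$
Then $\|p-z\|\le D$, and

$$\dot y=-k^3\bar\psi-\frac1n\sum_{i\le n}\nabla f_i(x_i),\qquad \dot z=\frac1n\sum_{i\le N}\nabla f_i(x_i)-k^2\phi(p),\tag{4}$$

where $\|\bar\psi\|\le1+\|p\|^2$, and $\bar\psi=\psi(p)$ if $p\ne0$.

Equation (4) explains the design. The terms in $\kappa$ hold the first $n$ agents together. The terms in $\psi$ move this group and agent $N$ at the same velocity, so they cancel in $\dot z$. The offset $z$ therefore integrates the sum of *all* the gradients, and the two agents who see this offset use it to steer the network.

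Below, $c$ and $C$ are positive constants that depend only on $N,L,\mu,\zeta$ and may change from line to line. "Large $k$" means that $k$ exceeds such a constant. Solutions are locally Lipschitz, and differential inequalities hold almost everywhere.

Let $\omega(r)=r^{1/2}+r^{3/2}$, so that $\|\phi(v)\|=\omega(\|v\|)$, and let $\chi=\omega^{-1}$. For $r\ge0$,

$$r\le\omega(r)\le2(1+r^2),\qquad r(1+r^2)\le\omega(r)^2\le2r(1+r^2),\tag{5}$$

$$\chi(\theta\omega(r))\ge\theta^2r\ \ \text{ for }0\le\theta\le1,\qquad \chi(\theta\omega(r))\le\theta^2r\ \ \text{ for }\theta\ge1.\tag{6}$$

Finally, define
$$G=\frac{\nabla F(y)}{nk^2},\qquad h=\frac{\sqrt{F(y)-F^*}}{k^2},\qquad R=\max\{\|z\|,\,D,\,\chi(\|G\|)\}.$$

**Lemma 4 (A priori bounds).** *We have $ch\le\|G\|\le Ch$ and $\chi(h)\le CR$. Moreover,*
$$\|\nabla f_i(x_i)\|\le Ck^2(1+R^2),\qquad \|\dot G\|+|\dot h|\le Ck(1+R^2).$$

*Proof.* The first claim follows from the PL inequality and Lemma 2. It gives $h\le C\omega(R)$, so $\chi(h)\le CR$ by (6).

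By Lemma 2, $\|x_i-x^*\|\le R+Ck^2\omega(R)$. Assumptions 2 and 3, together with (5), then give the gradient bound. Since $\|p\|\le2R$, equation (4) yields $\|\dot y\|\le Ck^3(1+R^2)$. The last claim follows because $\nabla F$ and $\sqrt{F-F^*}$ are Lipschitz. ∎

**Lemma 5 (Disagreement).** *Whenever $D>0$,*
$$\dot D\le-ck^8(1+D^3)+Ck^3(1+R^2).$$

*Proof.* Pair the two ends of each link among the first $n$ agents. By Lemma 4,
$$D\dot D=\sum_{i\le n}(x_i-y)^\top\dot x_i\le-k^8\sum_{\{i,j\}}\big(\|x_i-x_j\|+\|x_i-x_j\|^4\big)+Ck^3D(1+R^2).$$
By connectivity, one of these links has length at least $D/n^{3/2}$. Dividing by $D$ completes the proof. ∎

Let $\Phi(r)=\int_0^r\omega$ and $\Phi^*(r)=\int_0^r\chi$. We measure the error of the implicit gradient estimate $\phi(z)$ by
$$B=\Phi(\|z\|)+\Phi^*(\|G\|)-z^\top G.$$
This is a $C^1$ function of $(z,G)$. By Young's inequality, $B\ge0$, with equality exactly when $\phi(z)=G$.

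**Lemma 6 (Estimation and descent).** *There is $\Lambda>0$, depending only on $N,L,\mu,\zeta$, such that for large $k$ the function $W=B+\Lambda\Phi^*(h)$ satisfies*

$$\dot W\le-2k\,\omega(R)^2+Ck^2D(1+R^2).\tag{7}$$

*Proof.* Put $E=\phi(z)-G$. By (4),
$$\dot z=-k^2E+k^2(\phi(z)-\phi(p))+\Delta,\qquad\|\Delta\|\le CR.$$
The map $\operatorname{sign}^{1/2}$ is $\frac12$-Hölder with an absolute constant. The map $\operatorname{sign}^{3/2}$ is $CR^{1/2}$-Lipschitz on the ball of radius $2R$. Since $\|p-z\|\le D\le R$,
$$\|\phi(z)-\phi(p)\|^2\le C(D+RD^2)\le CD(1+R^2).$$
Now $\dot B=E^\top\dot z+(\phi^{-1}(G)-z)^\top\dot G$, where $\|\phi^{-1}(G)-z\|\le2R$. Apply Young's inequality to the first term, and Lemma 4 and (5) to the second. This gives

$$\dot B\le-\tfrac12k^2\|E\|^2+C_1k\,\omega(R)^2+Ck^2D(1+R^2)\tag{8}$$

for a constant $C_1$. Lemma 4 also gives

$$\tfrac{d}{dt}\Phi^*(h)=\chi(h)\dot h\le Ck\,\omega(R)^2.\tag{9}$$

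These bounds prove (7) when $R=0$. For $R>0$ there are three cases.

*Case 1: $D\le R/10$ and $\|E\|\le\omega(R)/10$.* The larger of $\|\phi(z)\|$ and $\|G\|$ equals $\omega(R)$, so both are at least $0.9\,\omega(R)$. By (6) and Lemma 4,
$$\|z\|\ge0.81R,\qquad\|p\|\ge0.71R,\qquad\chi(h)\ge cR.$$
Apply the inequality $\|\operatorname{sign}(a)-\operatorname{sign}(b)\|\le2\|a-b\|/\max\{\|a\|,\|b\|\}$ to the pairs $(G,\phi(z))$ and $(z,p)$. It gives $\|\operatorname{sign}(G)-\operatorname{sign}(p)\|\le\frac12$, and hence $\operatorname{sign}(G)^\top\psi(p)\ge\frac14(1+R^2)$. Therefore, for large $k$,
$$\operatorname{sign}(G)^\top\dot y\le\big(Ck^2-\tfrac14k^3\big)(1+R^2)\le-\tfrac18k^3(1+R^2).$$
The gradient of $\sqrt{F-F^*}$ at $y$ points along $G$ and has norm at least $\sqrt{\mu/2}$. Thus $\dot h\le-ck(1+R^2)$, and
$$\tfrac d{dt}\Phi^*(h)\le-c_1k\,\omega(R)^2$$
for a constant $c_1$. Fix $\Lambda=(C_1+2)/c_1$. Then (7) follows from (8).

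*Case 2: $\|E\|>\omega(R)/10$.* The first term of (8) is at most $-k^2\omega(R)^2/200$. For large $k$, (8) and (9) therefore give (7).

*Case 3: $D>R/10$.* By (5), $\omega(R)^2\le20D(1+R^2)$. Any constant multiple of $k\,\omega(R)^2$ can thus be absorbed into the last term of (7). So (8) and (9) again give (7). ∎

**Theorem 1 (Fixed-time distributed optimization without memory).** *There are $k_0$ and $C_0$, depending only on $N,L,\mu,\zeta$, with the following property. Under Assumptions 1–3 and for every $k\ge k_0$, protocol (3) makes $\mathbf x^*$ FxTS with settling time at most $C_0/k$. In particular, Problem 1 is solvable on every connected graph, with a gain that does not depend on $d$.*

*Proof.* Let $V=W+\Phi(D)$. This function is continuous and nonnegative, and it vanishes only at $\mathbf x^*$. A bound on $V$ bounds $D$ and $h$, hence $y$ and $G$. It then bounds $z$, because $\Phi$ is superlinear. So $V$ is radially unbounded.

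By Lemmas 5 and 6 and the inequality $D\le\omega(D)$, there is a constant $C_2$ such that
$$\dot V\le-2k\,\omega(R)^2+\omega(D)\Big[C_2k^3(1+R^2)-ck^8(1+D^3)\Big].$$
If $C_2k^2\omega(D)\le R$, the last term is at most $kR(1+R^2)\le k\,\omega(R)^2$. Otherwise,
$$1+R^2\le1+C_2^2k^4\omega(D)^2\le Ck^4(1+D^3),$$
so the bracket is at most $(Ck^7-ck^8)(1+D^3)$, which is negative for large $k$. In both cases,
$$\dot V\le-k\,\omega(R)^2\le-k(R+R^3).$$
Hence all maximal solutions are defined for $t\geq 0$, and $\mathbf x^*$ is Lyapunov stable.

Since $\Phi(r)\le r\omega(r)$ and $\Phi^*(r)\le r\chi(r)$, Lemma 4 gives $V\le C(R^{3/2}+R^{5/2})$. Treating $R\le1$ and $R\ge1$ separately, we obtain $V^{2/3}+V^{6/5}\le C(R+R^3)$. Thus
$$\dot V\le-ck\,\big(V^{2/3}+V^{6/5}\big),$$
and Lemma 1 gives $V(t)=0$ for $t\ge8/(ck)$. ∎

**Remark 2.** The graph enters the proof only through Lemma 5. Theorem 1 therefore holds for switching graphs, provided the link $\{1,N\}$ persists and the first $n$ agents remain connected at all times. Agents $1$ and $N$ must know their roles and the value of $N$. We have not optimized the powers of $k$.

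### 3.2 Limits of static protocols

Protocol (3) is discontinuous, and its gain depends on $\zeta$. The need for discontinuity follows by adapting the equilibrium argument of [8, 9] to agents who also see their neighbors' gradients.

**Lemma 7 (Discontinuity is necessary).** *Suppose that no agent is adjacent to all others, and that $\mu\le NL$. Then no continuous static protocol makes $\mathbf x^*$ GAS for all objectives satisfying Assumptions 2 and 3.*

*Proof.* Suppose that one does. Take vectors $g_j$ with $\|g_j\|\le\zeta/N$, and fix an agent $i$. Alter the vector of one non-neighbor of $i$ to obtain $g'$ with $\sum_jg_j'=0$. The objectives $f_j(x)=\frac L2\|x\|^2+g_j'^\top x$ are admissible and have $x^*=0$, so the origin is an equilibrium. Agent $i$ cannot distinguish $g$ from $g'$, and hence $U_i(0,g)=0$.

This holds for every $i$ and all small $g$. For $f_j=\frac L2\|x\|^2$, every consensus point near the origin is then an equilibrium, a contradiction. ∎

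This argument does not apply to discontinuous protocols, because a sliding mode carries information across a link even when its two ends coincide. The next theorem limits that mechanism.

**Theorem 2 (A gradient bound is necessary on paths).** *Let $d=1$, and let the graph be a path with $N\ge11$. No static protocol makes $\mathbf x^*$ GAS for all the problems*
$$f_i(x)=\tfrac12(x-m_i)^2,\qquad m\in\mathbb R^N.$$

The proof is given in Appendix A. These problems satisfy Assumption 2 with $L=1$ and $\mu=N$, so only a common $\zeta$ is missing. By restriction, the theorem also holds in any dimension for protocols that map arguments on a fixed line through the origin into that line. This includes all protocols built from sums and compositions of the maps $\operatorname{sign}^\alpha$.

Adding one link to the path removes the obstruction. Consider a cycle $1,\dots,N$, with indices modulo $N$, and the protocol

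$$u_i=\exp(-f_i'(x_i))\,s_{i-1}-s_i,\qquad s_i=\begin{cases}1,&x_i\ge x_{i+1},\\0,&x_i<x_{i+1}.\end{cases}\tag{10}$$

The states cannot increase all the way around a cycle, so some $s_i$ always equals $1$. A similar observation underlies Dijkstra's token ring [22].

**Theorem 3 (No gradient bound is needed on rings).** *Let $d=1$, and let the graph contain the cycle $1,\dots,N$. Then (10) makes $\mathbf x^*$ GAS for all objectives satisfying Assumption 2, whatever the values of $L$, $\mu$ and $f_i'(x^*)$.*

*Proof.* Along a solution, (10) holds with some $s\in[0,1]^N$ such that $\sum_is_i\ge1$. Each $s_i$ has its stated value whenever $x_i\ne x_{i+1}$. For an arc $i,\dots,j$ of the cycle, put $w_l=\exp(f_i'(x_i)+\dots+f_l'(x_l))$. Telescoping gives

$$\sum_{l=i}^jw_l\dot x_l=s_{i-1}-w_js_j.\tag{11}$$

At almost every time, the agents attaining $\max_lx_l$ all move with the velocity of this maximum. Outside consensus, a maximal arc of such agents has $s_{i-1}=0$ and $s_j=1$. So the maximum decreases at rate $w_j/\sum_lw_l$. Similarly, the minimum increases at rate $1/\sum_lw_l$, computed on an arc of minimizers. Until consensus, the states thus stay in their initial range, where these rates are bounded below. Consensus is therefore reached in finite time, and it persists.

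At a consensus value $y$, apply (11) to the whole cycle, ending at an index $j$ with $s_j\ge1/N$:
$$\dot y\sum_lw_l=s_j\big(1-\exp F'(y)\big).$$
By Assumption 2, $F'(y)$ has the sign of $y-x^*$. So $y$ moves monotonically towards $x^*$, at a speed bounded below on compact sets that exclude $x^*$. This proves convergence. All states remain in the convex hull of $x^*$ and the initial states, which proves stability. ∎

## 4 Discretization of the static protocol

The Euler discretization of (3) is $x^{\ell+1}=x^\ell+\eta\,u(x^\ell)$. It also stores one vector per agent.

**Corollary 1.** *In the setting of Theorem 1, fix the objectives and $k\ge k_0$, and let $T=C_0/k$. For all $\rho,\epsilon>0$ there is $\eta^*>0$ such that, if $0<\eta\le\eta^*$ and $\|x^0-\mathbf x^*\|\le\rho$, then $\|x^\ell-\mathbf x^*\|\le\epsilon$ for all $\ell\ge T/\eta$.*

*Proof.* We may assume $\epsilon\le\rho$. Solutions starting in the closed ball of radius $\rho$ about $\mathbf x^*$ are uniformly bounded, since $V$ decreases. Hence every sequence of Euler polygons starting in this ball, with $\eta\to0$, has a subsequence that converges uniformly on $[0,3T]$ to a solution [18, §§7–8]. For small $\eta\le T$, all these polygons are therefore within $\epsilon$ of $\mathbf x^*$ on $[T,3T]$. Restart at a grid time in $[T,2T]$ and repeat. ∎

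The step size depends on $\rho$ and $\epsilon$. The iterates are only guaranteed to reach a neighborhood of the optimum, in agreement with the discrete-time obstructions of [9, 10].

## 5 Conclusions

Fixed-time distributed optimization does not require an estimator. On every connected graph, a static first-order protocol solves smooth PL problems within a prescribed time, given a bound on the local gradients at the optimum. For scalar problems, that bound is indispensable on long paths, even for asymptotic stability, whereas asymptotic stability on rings does not need it. It remains open which graphs admit a protocol that needs no such bound, and whether on rings such a protocol can converge in fixed time.

## Appendix A: Proof of Theorem 2

Suppose that such a protocol exists. We show that stability forces a linear conservation law at consensus. Each link then transmits one bounded number, which the agents can only transform affinely. This turns out to be incompatible with adding unbounded gradients.

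Let $\xi_i=x_{i+1}-x_i$ for $1\le i\le N-1$. Let $g\in\mathbb R^N$ be the vector of gradients, $S(g)=\sum_ig_i$, and $J=\{2,\dots,N-1\}$. Write the protocol as $u(\xi,g)$. Agent $i$ sees only $\xi_{i-1},\xi_i$ and $g_{i-1},g_i,g_{i+1}$, where these exist. Define
$$K(\xi,g)=\bigcap_{\delta>0}\overline{\operatorname{co}}\,\{u(\xi',g):\|\xi'-\xi\|<\delta\}.$$
By the uniform continuity in $g$, the map $K$ is locally bounded with closed graph, and the closed loop is $\dot x\in K(\xi,x-m)$.

Every pair $(\xi,g)$ occurs for some $x$ and $m$. A zero of $K$ gives a constant solution. Conversely, if $0\notin K$ at a point, a separating functional shows that no solution converges to that point. Hence

$$0\in K(\xi,g)\iff\xi=0\ \text{ and }\ S(g)=0.\tag{12}$$

### Step 1: Sliding regimes

A *law* $\Pi$ is a sequence $(\Pi_\ell)$ of finitely supported probability measures on $\mathbb R^{N-1}$ whose supports shrink to $0$. Marginals, products and mixtures are formed termwise. Fix a free ultrafilter $\mathcal U$ on the positive integers, and define the velocities
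$$u(\Pi,g)=\lim_{\mathcal U}\int u(\xi,g)\,d\Pi_\ell(\xi).$$
They are continuous in $g$, and $K(0,g)$ is exactly the set of all $u(\Pi,g)$. Agent $i$ *rests* if $u_i(\Pi,g)=0$. By (12), a *rest law*, under which all agents rest, exists exactly when $S(g)=0$.

For $j\in J$, the *splice* $\Pi|_j\Pi'$ is the product of the marginal of $\Pi$ on $\xi_1,\dots,\xi_{j-1}$ and the marginal of $\Pi'$ on $\xi_j,\dots,\xi_{N-1}$. Agents $i<j$ keep their velocities under $\Pi$, and agents $i>j$ keep their velocities under $\Pi'$.

For $j\in J$, consider the compact interval
$$I_j(g)=\{\lambda:\lambda\mathbf e_j\in K(0,g)\}.$$
It is nonempty. Indeed, obtain $g'$ and $g''$ with zero sum by altering $g_N$ and $g_1$, respectively, and splice their rest laws at $j$. Agents $i<j$ do not see $g_N$, and agents $i>j$ do not see $g_1$, so all of them rest under $g$.

By (12), $0\notin I_j(g)$ when $S(g)\ne0$. Since $K$ is locally bounded with closed graph, $I_j$ has a constant sign on each of the connected sets $\{S>0\}$ and $\{S<0\}$.

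### Step 2: The two signs are opposite

Suppose that $I_j$ is positive on both half-spaces. If it is negative on both, the same argument applies after negating the $j$-th component, which only changes the signs of the degrees below.

Let $\Gamma=[-N,N]^N$. By compactness, there is a cube $\Xi=[-\delta,\delta]^{N-1}$, with $0<\delta\le1$, such that $K(\xi,g)$ misses the ray $\{\lambda\mathbf e_j:\lambda\le0\}$ whenever $\xi\in\Xi$, $g\in\Gamma$ and $|S(g)|\ge1$.

Let $v$ be a mollification of $u$ in $\xi$. It is continuous, and $v_i$ depends on the same variables as $u_i$. As the mollification radius tends to zero, limits of values of $v$ along convergent arguments lie in $K$. For a small radius, we therefore have:

1. $v(\xi,g)\ne0$ on $\partial\Xi\times\Gamma$.
2. If $(\xi,g)\in\Xi\times\Gamma$, $|S(g)|\ge1$ and $v_i=0$ for all $i\ne j$, then $v_j>0$.
3. The map $x\mapsto v(\xi(x),x)$ has degree $\pm1$ on the box $\{x:\xi(x)\in\Xi,\ |S(x)|\le1\}$.

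Property 1 follows from (12), and property 2 from the choice of $\Xi$. For property 3, apply Lemma 3 to the problem $m=0$. On the boundary of the box we have $\nabla V^\top v<0$, so the map is homotopic to $-\nabla V$ without boundary zeros.

A *crossing* is a continuous path $\gamma(t)=a(t)\mathbf e_1+b(t)\mathbf e_N$, $t\in[-1,1]$, with $|a|,|b|\le2$, $S(\gamma(-1))\le-1$ and $S(\gamma(1))\ge1$. Use $(\xi,t)=(\xi(x),S(x))$ as coordinates on the box, which lies in $\Gamma$. Deform the gradient argument linearly from $x$ to $\gamma(t)$. By properties 1 and 2, no boundary zeros appear. Thus

$$v_\gamma(\xi,t):=v(\xi,\gamma(t))\ \text{ has degree }\pm1\text{ on }\Xi\times[-1,1]\text{ for every crossing.}\tag{13}$$

For $g=a\mathbf e_1+b\mathbf e_N$, with $|a|,|b|\le2$ and $|\xi_i|\le\delta$, define the compact sets
$$Z^-=\{(\xi_1,\dots,\xi_{j-1},a):v_i=0\ \ \forall i<j\},\qquad Z^+=\{(\xi_j,\dots,\xi_{N-1},b):v_i=0\ \ \forall i>j\}.$$
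Let $Y^\pm\subset Z^\pm$ consist of the points with some $|\xi_i|=\delta$. By property 1, $v_j$ has no zero on $Z^-\times Y^+$ or on $Y^-\times Z^+$.

For each $\beta\in Y^+$, the set $\{\alpha\in Z^-:v_j(\alpha,\beta)<0\}$ is therefore open and closed in $Z^-$. By property 2, its $a$-coordinates lie in an open interval of length two, so they omit one of the values $\pm1$. The union of these sets is a projection of the compact set $(Z^-\times Y^+)\cap\{v_j\le0\}$, so finitely many of them cover it. Hence $Z^-$ has a finite partition into open and closed sets $Z^-_0,Z^-_1,\dots$ such that

- $v_j>0$ on $Z^-_0\times Y^+$;
- each $Z^-_l$ with $l\ge1$ omits $a=1$ or $a=-1$.

Partition $Z^+$ in the same way, with the two sides exchanged.

The zeros of $v_\gamma$ split into disjoint compact groups, according to the product $Z^-_l\times Z^+_{l'}$ to which they belong. The degree is the sum of the indices of these groups. The splitting persists along linear homotopies between crossings. By homotopy invariance, the index of each group is thus independent of $\gamma$.

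If $l\ge1$, choose the crossing with $a$ constant at the omitted value and $b=2t$. The group is then empty, so its index is zero. The same holds if $l'\ge1$.

For the remaining group, use the homotopy $v_\gamma+\lambda\mathbf e_j$ with $\lambda\ge0$. Its zeros still split according to the same products. Those in $Z^-_0\times Z^+_0$ never meet the boundary, because $v_j>0$ there by construction and by property 2. For large $\lambda$ there are no zeros, so this index also vanishes. This contradicts (13).

### Step 3: A conservation law

Fix $g$ with $S(g)=0$ and $g_1=g_2=g_{N-1}=g_N=0$. Let $\mathcal X$ be the set of laws under which agents $1$ and $N$ rest. This set does not depend on $g_3,\dots,g_{N-2}$. Call $w\in\mathbb R^J$ *supporting* if
$$\sum_{j\in J}w_ju_j(\Pi,g)\ge0\qquad\text{for all }\Pi\in\mathcal X.$$

**Claim.** *A nonzero supporting vector has no zero entry.*

Suppose that $w_j=0\ne w_i$ with $i<j$; the case $i>j$ is symmetric. By Step 2, there are laws $\Pi^\pm$ with $u(\Pi^\pm,g\pm\mathbf e_N)=\lambda^\pm\mathbf e_i$ and $\lambda^+\lambda^-<0$. Let $\Pi^0$ be a rest law for $g$. Under $\Pi^\pm|_j\Pi^0$ and the gradients $g$, agent $i$ has velocity $\lambda^\pm$, and all agents other than $i$ and $j$ rest. The weighted sum equals $w_i\lambda^\pm$, which takes both signs. This proves the claim.

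For $t\ne0$, the set of vectors $(u_j(\Pi,g+t\mathbf e_3))_{j\in J}$ with $\Pi\in\mathcal X$ is a section of $K(0,g+t\mathbf e_3)$. It is compact and convex, and it excludes $0$. So some unit vector $w(t)$ has positive inner product with all its elements. In particular, $w_2(t)$ has the sign of $I_2(g+t\mathbf e_3)$.

Let $w^+$ and $w^-$ be subsequential limits as $t\downarrow0$ and $t\uparrow0$. Both are supporting, and $w_2^+w_2^-\le0$ by Step 2. Some convex combination of them has a zero entry, so it is the zero vector by the claim. Therefore $w^-=-w^+$. With $w=w^+$, we obtain

$$\sum_{j\in J}w_ju_j(\Pi,g)=0\quad\text{for all }\Pi\in\mathcal X,\qquad w_j\ne0\ \text{ for all }j\in J.\tag{14}$$

### Step 4: Each link carries one number

For $\Pi\in\mathcal X$, the laws $\Pi$ and $\Pi|_j\Pi$ give the same velocity to every agent except possibly $j$. By (14), they also give the same velocity to $j$. Hence $\Pi$ gives the same velocities as the product of its one-dimensional marginals $\pi_1,\dots,\pi_{N-1}$. From now on we use product laws. Membership in $\mathcal X$ restricts only $\pi_1$ and $\pi_{N-1}$.

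For $3\le j\le N-2$, only the $j$-th term of (14) involves both $\pi_{j-1}$ and $\pi_j$. It follows that
$$u_j=P_j(\pi_{j-1})+Q_j(\pi_j).$$
Normalize $Q_j$ to vanish at the point mass at $0$. Then $P_j$ and $Q_j$ are bounded functions, determined by the gradients that agent $j$ sees. Varying $\pi_j$ in (14) shows that $w_jQ_j+w_{j+1}P_{j+1}$ is constant for $3\le j\le N-3$.

For these $j$, the function $Q_j$ is not constant. Otherwise $\sum_{i=2}^jw_iu_i$ would depend only on $\pi_1,\dots,\pi_{j-1}$, while by (14) it depends only on $\pi_j,\dots,\pi_{N-1}$. It would then be constant on $\mathcal X$, and zero because a rest law exists. Truncating $w$ after index $j$ would contradict the claim.

Write $P\sim Q$ if $P$ and $Q$ are nonconstant and $P=M\circ Q$ for an invertible affine map $M$ of $\mathbb R$. We have shown that

$$Q_j\sim P_{j+1},\qquad3\le j\le N-3.\tag{15}$$

### Step 5: Bounded signals cannot add unbounded gradients

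Since $N\ge11$, Steps 3 and 4 apply to
$$g^{a,b}=a\mathbf e_3+b\mathbf e_6-(a+b)\mathbf e_9,\qquad a,b\in\mathbb R.$$
Agents $1,\dots,4$ see only $a$, agents $5,6,7$ see only $b$, and the others see only $a+b$. Let $\sigma$ be $Q_4$ for $a=0$, and let $\tau$ be $P_8$ for $a+b=0$. Apply (15) to $g^{0,b}$ and to $g^{-b,b}$. With superscripts marking the dependence on $b$, this gives
$$\sigma\sim P_5^b,\qquad Q_5^b\sim P_6^b,\qquad Q_6^b\sim P_7^b,\qquad Q_7^b\sim\tau.$$
Hence there is an invertible affine map $M_b$, depending only on $b$, such that

$$\tau(\pi_7)=M_b(\sigma(\pi_4))\qquad\text{whenever agents }5,6,7\text{ rest.}\tag{16}$$

Choose product rest laws $\Pi^{a,b}$ for $g^{a,b}$, with marginals $\pi_i^{a,b}$. Set $q(a)=\sigma(\pi_4^{a,0})$. The function $q$ is bounded.

In $\Pi^{a,1}$, first replace $\pi_1,\dots,\pi_4$ by the marginals of $\Pi^{a,0}$. Then replace $\pi_7,\dots,\pi_{N-1}$ by those of $\Pi^{a+1,0}$. Under $g^{a,1}$, each replacement leaves all agents at rest, except possibly agent $5$ or agent $7$, respectively. By (14), that agent rests too. Applying (16) to the resulting law and to $\Pi^{a+1,0}$ gives
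$$M_1(q(a))=\tau(\pi_7^{a+1,0})=M_0(q(a+1)).$$

Thus $(q(a))_{a\in\mathbb Z}$ is a bounded two-sided orbit of the invertible affine map $M_0^{-1}\circ M_1$. Such an orbit is constant unless the slope is $-1$, in which case it has period at most two. In either case, $q(2)=q(0)$.

Finally, consider the law $\Pi^{2,0}|_5\Pi^{0,0}$ and the gradients $g=2\mathbf e_3$. All agents other than $5$ rest by construction. Agent $5$ also rests, because $P_5^0\sim\sigma$ and $q(2)=q(0)$. Hence $0\in K(0,2\mathbf e_3)$, which contradicts (12). ∎
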